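\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bC}{\mathbf C}
\newcommand{\bW}{\mathbf W}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bI}{\mathbf I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\err}{\operatorname{err}}
\newcommand{\step}[1]{\medskip\noindent\textsc{#1}}

\begin{document}
\title{Sharp Learning Thresholds for Private Gradient Training\\ with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
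\maketitle

\begin{abstract}
Correlated noise mechanisms for private training are usually compared through their error on prefix sums, or through risk bounds for one optimizer. This leaves open whether a weaker mechanism can be rescued by a better model, optimizer or sampler. We construct classification tasks, indexed by a size $R$, on which the question has a sharp answer. To every Gaussian matrix mechanism and batch-size schedule we assign a number $\Psi$, given by a minimum-cut formula. If $\Psi$ exceeds $R$ by a polylogarithmic factor, the task can be learned exactly. If $\Psi$ is below $R$ by a logarithmic factor, then under a mild bound on the total sensitivity, every method has error $1/2-o(1)$, whatever its architecture, loss, optimizer, sampler and number of epochs. At a fixed privacy budget, the optimal number of gradient evaluations is, up to logarithmic factors, $R^{3/2}$ for DP-SGD, $R^{5/4}$ for DP-$\lambda$CGD, $R^{3/2}/\sqrt b$ for $b$-banded noise, and $R$ for unrestricted correlation. One pass of clipped SGD on a fixed smooth non-convex network attains each of these rates. The lower bounds allow privacy amplification by subsampling.
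\end{abstract}

\section{Introduction}

Differentially private stochastic gradient descent (DP-SGD) clips per-example gradients and perturbs their sum with independent Gaussian noise \cite{abadi}. Matrix mechanisms correlate this noise over time, and often train better models at the same privacy level \cite{kairouz,denisov}. They range from the one-lag mechanism DP-$\lambda$CGD \cite{kalinin}, through banded and buffered mechanisms \cite{banded,blt}, to dense factorizations. The usual basis for choosing among them is the error on prefix sums of gradients, although this proxy does not always predict learning performance \cite{koloskova,kalinin,pillutla}.

Wang et al.\ \cite{wang} recently proved risk bounds for two-layer Kolmogorov--Arnold Networks (KANs) trained by DP-$\lambda$CGD. At a fixed noise multiplier, correlation shrinks the noise terms in their bounds. Once the multiplier is calibrated for privacy, their mini-batch rate agrees with the independent noise rate, and the remaining gain is a comparison of two full-batch upper bounds. Their work raises a basic question: \emph{at equal privacy and equal computation, what can be learned with one noise correlation that cannot be learned with another?} An answer needs lower bounds, and these must survive amplification by subsampling, a retuned batch size, a better optimizer and a different model.

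We answer the question on an explicit family of tasks. Each task is a chain of stages that have to be solved in order. Many stages need only a rough gradient, a few need an accurate one, and the accuracy levels are interleaved like the nodes of a binary tree. A mechanism succeeds when it is accurate on all of these time scales.

The paper makes three contributions.
\begin{itemize}[leftmargin=1.2em,itemsep=2pt]
\item We characterize, up to logarithmic factors, the matrix mechanisms and batch-size schedules with which the task can be learned (Theorem~\ref{thm:main}). The matrix needs no sign or Toeplitz structure. The lower bound allows arbitrary bounded per-example queries, reuse of examples and an arbitrary output classifier.
\item We show that plain clipped SGD learns the task on a smooth non-convex network as soon as the batch size exceeds the prefix-sum error of the noise (Theorem~\ref{thm:sgd}).
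\item We deduce matching upper and lower bounds for the standard families of mechanisms (Corollary~\ref{cor:rates}). One lag of correlation is polynomially better than amplified DP-SGD and polynomially worse than unrestricted correlation. Independent noise cannot close the gap with a monotone batch-size schedule, or with any fixed number of batch sizes.
\end{itemize}

\section{Related Work}

The closest work on non-convex network training is \cite{wang}. Our SGD analysis shares with it, and with \cite{koloskova}, the idea of following an iterate from which noise has been subtracted.

\paragraph{Separations between noise mechanisms.}
Choquette-Choo et al.\ \cite{beats} separate correlated from independent noise for mean estimation and linear regression. They compare the stationary error of the SGD recursion at a given step size, with batch size one and without amplification. Menart and Nikolov \cite{menart} bound the gradient complexity of arbitrary optimizers that use a private first-order oracle for a prescribed convex loss. Our lower bound also lets the learner replace the loss and the model, and it distinguishes correlated mechanisms from one another. To our knowledge, no earlier separation has these properties.

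\paragraph{Error and calibration of matrix mechanisms.}
Our upper bounds use known constructions: tree aggregation \cite{dnpr,css}, the square-root factorization \cite{fhu}, and sums of geometric sequences \cite{blt}. The $T^{1/4}$ prefix-sum error of DP-$\lambda$CGD is also known; see \cite{kalinin}. A lower bound on prefix-sum error does not by itself limit learning, since a learner need not estimate prefix sums. Our window sensitivity is the vector sensitivity of \cite{multiepoch}, restricted to an interval of rounds. Lemma~\ref{lem:floor} is a simple version of the noise floor of \cite{ertan}.

\paragraph{Learning under information constraints.}
Each stage of our task is a variant of Shamir's hide-and-seek problem \cite{shamir}. The stages are linked as in pointer chasing \cite{nw} and hidden pointer chasing \cite{ack}; the former was applied to local privacy in \cite{jmr}. We use the product structure of interactive transcripts as in \cite{bgmnw,duchi}. The new steps are a reduction from correlated noise to such transcripts that is tight on each time window, and the cut formula that results.

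\section{Problem Setting}

\textbf{Notation and learning problem.}
Throughout, $H$ is an integer larger than an absolute constant, and
\[
R=2^H,\qquad K=15H,\qquad L=2R,\qquad \nu=\frac1{2KH}.
\]
The symbol $\lesssim$ hides absolute constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $H$. We write $[q]=\{1,\dots,q\}$.

List the $L-1$ nodes of the complete binary tree with $R$ leaves in post-order, so that each node directly follows its descendants. Let $M_j$ be the number of leaves in the subtree of node $j$. The sequence begins $1,1,2,1,1,2,4,\dots$, and $\sum_{j<L}M_j=(H+1)R$. Put $M_L=1$ and $D_j=2H^2M_j^2$ for $j\le L$.

A \emph{secret} $s$ consists of indices $s_{j,l}\in[D_j]$, one for each \emph{stage} $j\in[L]$ and \emph{slot} $l\in[K]$. The \emph{key} of stage $j$ is $a_j=(s_{j,l}\bmod2)_{l\in[K]}\in\{0,1\}^K$. Set $a_0=0$, $D_{L+1}=1$ and $s_{L+1,l}=1$. \emph{Table $j$} is a sign matrix $X_j$ with rows indexed by $\{0,1\}^K$ and columns by $[D_j]$.

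\begin{definition}[Tree task]
An example $z=(x,y)\sim\mathcal P_s$ has a uniform label $y\in\{\pm1\}$. The input $x$ consists of a type, drawn independently of $y$, and the tables carried by that type.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item Each type $(r,l)\in\{0,1\}\times[K]$ has probability $\nu$. It carries every table $j\le L$ with $j\equiv r\pmod2$, with the planted entry $X_j[a_{j-1},s_{j,l}]=y$.
\item Type $\star$ has probability $1-1/H$. It carries only table $L+1$, with the planted entry $X_{L+1}[a_L,1]=y$.
\end{itemize}
All other entries are independent uniform signs. The population risk of a classifier $\hat f$ is $\err_s(\hat f)=\mathcal P_s(\hat f(x)\ne y)$.
\end{definition}

Inputs have length polynomial in $R$, and the secret determines a classifier of risk zero. No example carries two consecutive tables.

\subsection{Architecture: A Gated Attention Network}

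The network has one weight vector in $\mathbb R^{D_j}$ for each pair $(j,l)$. Let $\pi_{j,l}$ be its softmax, and let $\bW$ collect all weights. Fix a smooth nondecreasing $\psi$ that equals $0$ on $[0,2/3]$ and $1$ on $[3/4,1]$. Define the gates
\[
G_0(a)=\mathbf 1\{a=0\},\qquad G_j(a)=\prod_{l=1}^K\ \sum_{b\,\equiv\, a(l)\ (\mathrm{mod}\ 2)}\psi(\pi_{j,l,b}),
\]
where $a(l)$ is the $l$-th bit of $a$. On inputs of type $(r,l)$ and of type $\star$, respectively, the output is
\[
f_{\bW}(x)=\sum_{j\le L,\ j\equiv r}\ \sum_aG_{j-1}(a)\sum_bX_j[a,b]\sqrt{\pi_{j,l,b}},
\qquad
f_{\bW}(x)=\sum_aG_L(a)X_{L+1}[a,1].
\]
The network is smooth and does not depend on $s$. We train it with the loss $-yf_{\bW}(x)$. It plays no role in the lower bound.

\subsection{Algorithm: Gradient Methods with Correlated Noise}

\begin{definition}\label{def:method}
A \emph{schedule} is a lower triangular matrix $\bC\in\mathbb R^{T\times T}$ together with positive integers $B_1,\dots,B_T$. Its \emph{cost} is $N=\sum_tB_t$. A \emph{method} with this schedule accesses an i.i.d.\ sample $z_1,\dots,z_n$ as follows. In round $t$, using its own coins and $Y_1,\dots,Y_{t-1}$, it picks a batch $\cB_t\subseteq[n]$ with $|\cB_t|\le B_t$, and maps $\phi_{t,i}$ from examples to the unit ball of a Euclidean space. It receives
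\begin{equation}\label{eq:release}
Y_t=\sum_{u\le t}C_{tu}F_u+Z_t,\qquad F_u=\sum_{i\in\cB_u}\phi_{u,i}(z_i),\qquad Z_t\overset{\rm iid}\sim\cN(0,\bI).
\end{equation}
The dimension of the space is fixed but arbitrary. After round $T$, the method outputs any classifier.
\end{definition}

\paragraph{Special cases.}
For invertible $\bC$, observing \eqref{eq:release} is equivalent to observing $F_t+(\bC^{-1}Z)_t$. Let $\phi_{t,i}$ be a clipped gradient divided by the clipping threshold. This covers every architecture, loss and first-order optimizer, with or without projection, and $N$ counts gradient evaluations. DP-SGD with noise multiplier $\kappa$ has $\bC=\bI/\kappa$. The noise $\kappa(Z_t-\lambda Z_{t-1})$ of \cite{kalinin,wang} corresponds to $C_{tu}=\lambda^{t-u}/\kappa$. A mechanism is $b$-banded if $C_{tu}=0$ for $t-u\ge b$.

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\PP(\mathcal M(S)\in E)\le e^\epsilon\PP(\mathcal M(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record \cite{dr}. We call a method \emph{certified $(\epsilon,\delta)$-DP} if two conditions hold. First, its batches are drawn in advance, independently of the data, and each is nonempty with probability at least $1/2$. Second, $(Y_1,\dots,Y_T)$ is $(\epsilon,\delta)$-DP for every way of choosing the maps $\phi_{t,i}$ from earlier releases. The batches may stay secret, so amplification by subsampling is allowed.

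\section{Learning Threshold for Arbitrary Correlated Noise}

\subsection{Technical Challenges}

The lower bound faces three obstacles. First, there is no fixed recursion to analyze. A method may query the same examples many times, and noisy sums make the examples dependent given the transcript. We restore independence by dividing the noise among the examples.

Second, correlation couples the rounds. A division of the noise that is efficient for one interval of rounds can be wasteful for another, and the intervals that matter are random. We therefore use half of the noise for one global division, and keep the other half for a division adapted to the stage under study.

Third, a method can guess a stage with a probability too large for a union bound over $2R$ stages. We bound the expected total weight of guessed stages, and show that the tree remains hard when they are removed.

\subsection{Main Theorem}

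A \emph{window} is a set $I\subseteq[T]$ of consecutive rounds. Its \emph{sensitivity} $\Delta(I)\ge0$ is defined by
\[
\Delta(I)^2=\max_{g_u\in\mathbb R^T,\ \|g_u\|_2\le1}\ \sum_{t\in I}\Big\|\sum_{u\in I}C_{tu}B_ug_u\Big\|_2^2,\qquad \Delta(\varnothing)=0.
\]
It is monotone under inclusion. For a set $\cT\subseteq[T]$ of \emph{cut} rounds, a \emph{gap} is a maximal window disjoint from $\cT$. The \emph{cut value} of the schedule is
\begin{equation}\label{eq:psi}
\Psi=\min_{\cT\subseteq[T]}\Big(|\cT|+\sum_{\text{gaps }I}\Delta(I)\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Fix any schedule.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\Psi\ge H^{10}R$, then some method with this schedule uses each of $N$ examples at most once and, for every $s$, has risk zero with probability at least $1-1/R$.
\item If $\Psi<R/(8H)$ and $\Delta([T])\le R^3$, then for every sample size and every method with this schedule,
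\[
\E\,\err_s(\hat f)\ge\frac12-\frac{30}H .
\]
The expectation is over a uniform secret, the sample, the noise and the coins of the method.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
The two terms in \eqref{eq:psi} express two limits. A single round advances the chain by about one stage, even if its batch is large. A window cannot solve a stage whose difficulty is much above its sensitivity, however many rounds it has. The cut value is the best way to combine these limits. For DP-SGD with batch size $B$, cutting all rounds or none gives $\Psi\le\min\{T,B\sqrt T/\kappa\}$.

\begin{remark}[Computing $\Psi$]
If $\bC$ has nonnegative entries, then $\Delta(I)^2=\sum_{t\in I}(\sum_{u\in I}C_{tu}B_u)^2$. In general $\Delta(I)^2$ is the value of a semidefinite program. Given the sensitivities, \eqref{eq:psi} is a shortest-path problem.
\end{remark}

\begin{remark}[Role of the total sensitivity]
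Some bound on $\Delta([T])$ is necessary, because one noiseless round can reveal the whole sample. In the setting of Corollary~\ref{cor:rates}, the stated bound holds for every certified method of cost at most $R^2$.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

For part (a), a window of sensitivity $\Delta$ can estimate the mean of any bounded query with Gaussian noise of scale $1/\Delta$. A greedy argument finds enough windows to solve the stages in turn (Appendix~\ref{app:upper}). Part (b) takes six steps, which are carried out in Appendix~\ref{app:lower}.

\step{Step 1: Bound the effect of one planted table.} Suppose that examples publish separate noisy messages. Planting table $j$ is hard to detect unless the messages carry about $D_j$ nats of information on row $a_{j-1}$.

\step{Step 2: Define access times.} Simulate the method with such messages. Let $\sigma_j$ be the first round in which they carry non-negligible information on that row.

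\step{Step 3: Remove the tables not yet accessed.} There are too many rows to search. Hence the $\sigma_j$ occur in order, and tables $j,j+1,\dots$ may be treated as unplanted before $\sigma_j$.

\step{Step 4: Charge each stage to its window.} A second simulation shows that $\Delta([\sigma_j,\sigma_{j+1}))>M_j/H$ for almost all completed stages.

\step{Step 5: Compare with a cut.} Each run of leaves inside a gap contains a subtree of comparable size. Reaching the last stage therefore forces $\Psi\ge R/(8H)$.

\step{Step 6: Bound the risk.} If the last stage is not reached, the output is nearly independent of $a_L$ and fails on type $\star$.

\section{Applications}

\subsection{Population Risk of DP-SGD with Correlated Noise}

The method in Theorem~\ref{thm:main}(a) is tailored to the schedule. For the standard mechanisms, ordinary training is enough. Split the sample into disjoint batches of size $B$, start from $\bW_0=0$, and iterate
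\begin{equation}\label{eq:sgd}
\bW_t=\bW_{t-1}+\frac\eta B\Big(\sum_{i\in\cB_t}\operatorname{clip}\big(y_i\nabla f_{\bW_{t-1}}(x_i)\big)+C_{\rm clip}\,\zeta_t\Big),
\qquad \operatorname{clip}(g)=g\min\Big\{1,\frac{C_{\rm clip}}{\|g\|_2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:sgd}
Let $T=H^9R$, $\eta=H^{-4}$ and $C_{\rm clip}=H^2$. Let $(\zeta_t)$ be a centered Gaussian sequence independent of the sample. Suppose that every coordinate of every prefix sum $\zeta_1+\dots+\zeta_t$ has standard deviation at most $B$. Then for every $s$, with probability at least $1-1/R$,
\[
\err_s(\operatorname{sign}f_{\bW_T})\le e^{-R}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}.

\subsection{Optimal Rates under Matched Privacy Budgets}

\begin{corollary}\label{cor:rates}
Fix constants $\epsilon\in(0,1)$ and $k\in\mathbb N$, and let $\delta=R^{-4}$. For a class of schedules, let $N^*$ be the least cost of a certified $(\epsilon,\delta)$-DP method that uses $n\le R^3$ examples and has expected risk at most $0.49$ for every $s$. With constants depending on $\epsilon$ and $k$:
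\begin{center}
\begin{tabular}{llll}
\toprule
&Noise&Batch sizes&$N^*$\\
\midrule
(i)&independent ($\bC$ diagonal)&constant or monotone&$\widetilde\Theta(R^{3/2})$\\
(ii)&independent ($\bC$ diagonal)&at most $k$ distinct values&$\widetilde\Theta(R^{1+1/(2k)})$\\
(iii)&$b$-banded, $1\le b\le R$&constant&$\widetilde\Theta(R^{3/2}/\sqrt b)$\\
(iv)&DP-$\lambda$CGD, any $\lambda$&constant&$\widetilde\Theta(R^{5/4})$\\
(v)&$C_{tu}=\sum_{i\le k}\omega_i\lambda_i^{t-u}$, $\omega_i\ge0$, $\lambda_i\in[0,1]$&constant&$\widetilde\Theta(R^{1+1/(4k)})$\\
(vi)&arbitrary&arbitrary&$\widetilde\Theta(R)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, \eqref{eq:sgd} attains the rate without amplification, with the guarantee of Theorem~\ref{thm:sgd}.
\end{corollary}

The proof is in Appendix~\ref{app:rates}. For example, with $R^{1.3}$ gradient evaluations, DP-$\lambda$CGD trains the network to risk $e^{-R}$, while every DP-SGD pipeline stays at risk $1/2-o(1)$. With $R^{1.1}$ evaluations, dense correlation separates from DP-$\lambda$CGD in the same way. Row (ii) shows that independent noise catches up only by using many batch scales, as tree aggregation does.

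The lower bounds also cover Poisson sampling with mean batch size $\bar B\ge1$. Over at most $R^2$ rounds, a cap $B_t=O(H\bar B)$ is exceeded with probability at most $1/R$, and Lemma~\ref{lem:floor} applies to the uncapped sampler.

\section{Discussion and Limitations}

\paragraph{On the choice of task.}
The task is constructed for the lower bound, but the cut value has a meaning beyond it. By Appendix~\ref{app:upper}, a schedule can answer any sequence of bounded mean queries with Gaussian noise scales $1/m_1,1/m_2,\dots$ whenever $\sum_i(1+m_i)<\Psi$. The tree task is solved by such a sequence of total size $\widetilde O(R)$. Theorem~\ref{thm:main}(b) shows that other uses of the mechanism cannot improve this guarantee by more than polylogarithmic factors in general.

\paragraph{Limitations.}
Our network is designed for the task, as in other separations for differentiable learning \cite{abbe}. We do not prove a separation for the two-layer spline KANs of \cite{wang}. The logarithmic factors are large and have not been optimized. The matrix and the batch-size caps are fixed before training. Finally, the results concern privacy of the released gradient sums. They do not restrict analyses that hide the iterates and exploit convexity \cite{fkt}.

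\section{Conclusion}

On the tree task, a single cut value decides which noise correlations and batch-size schedules permit learning. It yields polynomial gaps between independent, one-lag, banded and dense noise that no change of model or optimizer removes. Determining the corresponding gaps for fixed standard architectures remains open.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{abadi} M.~Abadi et al. Deep learning with differential privacy. CCS, 2016.
\bibitem{abbe} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
\bibitem{ack} S.~Assadi, Y.~Chen, S.~Khanna. Polynomial pass lower bounds for graph streaming algorithms. STOC, 2019.
\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
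\bibitem{css} T.-H.~H. Chan, E.~Shi, D.~Song. Private and continual release of statistics. ACM TISSEC, 2011.
\bibitem{beats} C.~Choquette-Choo, K.~Dvijotham, K.~Pillutla, A.~Ganesh, T.~Steinke, A.~Thakurta. Correlated noise provably beats independent noise for differentially private learning. ICLR, 2024.
\bibitem{banded} C.~Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. NeurIPS, 2023.
\bibitem{multiepoch} C.~Choquette-Choo, H.~B. McMahan, K.~Rush, A.~Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. ICML, 2023.
\bibitem{denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
\bibitem{duchi} J.~Duchi, R.~Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
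\bibitem{blt} K.~Dvijotham, H.~B. McMahan, K.~Pillutla, T.~Steinke, A.~Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024.
\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, G.~Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{dr} C.~Dwork, A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{ertan} M.~B. Ertan, M.~van Dijk. Fundamental limitations of favorable privacy--utility guarantees for DP-SGD. arXiv:2601.10237, 2026.
\bibitem{fkt} V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
\bibitem{fhu} H.~Fichtenberger, M.~Henzinger, J.~Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. ICML, 2023.
\bibitem{freedman} D.~Freedman. On tail probabilities for martingales. Ann.\ Probab., 1975.
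\bibitem{jmr} M.~Joseph, J.~Mao, A.~Roth. Exponential separations in local differential privacy. SODA, 2020.
\bibitem{kairouz} P.~Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
\bibitem{kalinin} N.~Kalinin, R.~McKenna, R.~Pagh, C.~Lampert. DP-$\lambda$CGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026.
\bibitem{kaluza} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. Math.\ Z., 1928.
\bibitem{koloskova} A.~Koloskova, R.~McKenna, Z.~Charles, K.~Rush, H.~B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. NeurIPS, 2023.
\bibitem{menart} M.~Menart, A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem{nw} N.~Nisan, A.~Wigderson. Rounds in communication complexity revisited. SIAM J.\ Comput., 1993.
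\bibitem{pillutla} K.~Pillutla et al. Correlated noise mechanisms for differentially private learning. arXiv:2506.08201, 2025.
\bibitem{shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
\bibitem{wang} P.~Wang, J.~Schuchardt, N.~Kalinin, M.~Monteiro, J.~Zhou, S.~Fellenz, C.~Lampert, M.~Kloft. Optimization risk bounds for Kolmogorov--Arnold networks trained by DP-SGD with correlated noise. arXiv:2605.12648, 2026.
\end{thebibliography}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Useful Lemmas}

Mutual information is denoted by $\mathsf I$ and measured in nats. We use three standard facts.
\begin{enumerate}[label=(I\arabic*),itemsep=1pt]
\item If the $\xi_a$ are independent, then $\sum_a\mathsf I(\xi_a;\Pi)\le\mathsf I((\xi_a)_a;\Pi)$.
\item If $\xi$ is uniform on $\{\pm1\}^D$, then $\E\|\E[\xi\mid\Pi]\|_2^2\le2\,\mathsf I(\xi;\Pi)$. This is (I1) combined with Pinsker's inequality.
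\item If $Z\sim\cN(0,\bI)$ is independent of $z$, then $\mathsf I(z;\Phi(z)+Z)\le\frac12\sup\|\Phi\|_2^2$.
\end{enumerate}

\begin{lemma}[\cite{freedman}]\label{lem:freedman}
Let $(S_t)$ be a martingale with $S_0=0$, increments bounded by $a$ in absolute value, and predictable quadratic variation at most $v$. Then $\PP(\max_t|S_t|\ge x)\le2\exp(-x^2/(2v+2ax/3))$.
\end{lemma}

\begin{lemma}[\cite{kaluza}]\label{lem:kaluza}
If $c_t>0$ for $t\ge0$ and $c_t^2\le c_{t-1}c_{t+1}$ for $t\ge1$, then $1/\sum_tc_tx^t=1/c_0-\sum_{t\ge1}r_tx^t$ with all $r_t\ge0$.
\end{lemma}

A \emph{post} by example $i$ is a vector $\Phi(z_i)+Z$ with fresh noise $Z\sim\cN(0,\bI)$. Its \emph{power} is $\frac12\sup\|\Phi\|_2^2$. An \emph{empty} post has $\Phi=0$.

\begin{lemma}[Noise splitting]\label{lem:split}
Fix a window $I$. In each round $u\in I$, let a set $\cB_u$ of at most $B_u$ examples and unit-bounded maps $\phi_{u,i}$ be chosen adaptively, and define $F_u$ as in \eqref{eq:release}. There is a scheme in which each $i\in\cB_u$ posts once in round $u$, with total power at most $\Delta(I)^2$ and the following property. After round $t\in I$, these posts, some empty posts and independent coins determine
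\[
\sum_{u\in I}C_{tu}F_u+\widetilde Z_t .
\]
Here the $\widetilde Z_t$ are i.i.d.\ $\cN(0,\bI/2)$, and are fixed linear functions of the post noises and the coins.
\end{lemma}

\begin{proof}
Let $\mathbf A=(C_{tu}B_u)_{t,u\in I}$. Passing to the Gram matrix of the $g_u$ and applying semidefinite duality, with both programs strictly feasible, gives
\[
\Delta(I)^2=\max\{\operatorname{tr}(\mathbf A^\top\mathbf A\mathbf X):\mathbf X\succeq0,\ X_{uu}\le1\}
=\min\Big\{\sum_ud_u:\operatorname{diag}(d)\succeq\mathbf A^\top\mathbf A\Big\}.
\]
For an optimal $d$, write $\mathbf A=\mathbf Q\operatorname{diag}(\sqrt{d})$, where $\mathbf Q$ is lower triangular with operator norm at most one. If $d_u=0$, column $u$ of $\mathbf A$ vanishes and we set column $u$ of $\mathbf Q$ to zero.

Let $i\in\cB_u$ post with $\Phi=\sqrt{2d_u/B_u}\,\phi_{u,i}$, which has power at most $d_u/B_u$. Add empty posts until round $u$ has exactly $B_u$ posts. Their sum, divided by $\sqrt{2B_u}$, equals $\sqrt{d_u}F_u/B_u$ plus $\cN(0,\bI/2)$ noise that is independent across rounds. Applying $\mathbf Q$ gives the required signal, with noise of temporal covariance $\mathbf Q\mathbf Q^\top/2$. Add an independent Gaussian sequence of temporal covariance $(\bI-\mathbf Q\mathbf Q^\top)/2$, drawn from the coins.
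\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

\step{Step 1: One window answers one mean query.}
Let $\Delta=\Delta(I)>0$, with maximizer $(g_u)$. Define
\[
v_t=\frac1\Delta\sum_{u\in I}C_{tu}B_ug_u,\qquad \theta_u=\frac{B_u}\Delta\sum_{t\in I}C_{tu}\langle v_t,g_u\rangle .
\]
Then $\sum_{t\in I}\|v_t\|_2^2=1$ and $\sum_u\theta_u=1$. Also $\theta_u\ge0$. Otherwise, reversing the sign of $g_u$ would make $\sum_t\langle v_t,\sum_uC_{tu}B_ug_u\rangle$ exceed $\Delta$, contradicting Cauchy--Schwarz.

Given a unit-bounded map $\phi$, query the matrix $g_u\phi^\top$ on $B_u$ fresh examples in each round $u\in I$. Use a block of coordinates that no other window uses. On this block,
\begin{equation}\label{eq:window}
\frac1\Delta\sum_{t\in I}Y_t^\top v_t=\sum_{u\in I}\frac{\theta_u}{B_u}\sum_{i\in\cB_u}\phi(z_i)+\cN(0,\Delta^{-2}\bI).
\end{equation}

\step{Step 2: Find the windows.}
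Let $m_1,m_2,\dots$ be a finite list of positive demands with $\sum_i(1+m_i)<\Psi$. Starting from round $1$, repeatedly take the shortest next window $I_i$ with $\Delta(I_i)\ge m_i$. Suppose that the rounds run out first, and cut the last round of every completed window. Each gap then has sensitivity below its own demand. Thus $\Psi\le\sum_i(1+m_i)$, a contradiction.

\step{Step 3: Solve the stages.}
For each $j$ in increasing order and each $l$, make $H^6$ demands of size $\sqrt{D_j}$. Since
\[
H^6K\sum_{j\le L}(1+\sqrt{D_j})\lesssim H^9R,
\]
Step 2 provides the windows. Suppose that $a_{j-1}$ is known. In the windows of $(j,l)$, use $\phi(z)=yX_j[a_{j-1},\cdot]/\sqrt{D_j}$ on type $(j\bmod2,l)$, and $\phi=0$ on other types. After multiplication by $\sqrt{D_j}$, the estimates \eqref{eq:window} are independent with mean $\nu\mathbf e_{s_{j,l}}$, where $\mathbf e_b$ is a standard basis vector. Each coordinate is a $[-1,1]$-valued variable plus an independent Gaussian of variance at most one.

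A coordinate of the average therefore errs by $\nu/2$ or more with probability at most $2\exp(-H^6\nu^2/16)=e^{-\Omega(H^2)}$. There are at most $R^3$ coordinates over all $(j,l)$. With probability at least $1-1/R$, taking the largest coordinate recovers every $s_{j,l}$ in turn. The output classifier reads a planted entry and has risk zero.\qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

\step{Step 1: Bound the effect of one planted table.}
For $0\le j\le L+1$, let $\PP_j$ be the experiment in which $s$ is uniform and only tables $1,\dots,j$ receive planted entries. Later tables are uniformly random. The real experiment is $\PP=\PP_{L+1}$. Under $\PP_{j-1}$, the sample depends on $s$ only through $s_{<j}$.

The \emph{public variables} are the types of all examples, together with coins independent of $s$ and the sample. A \emph{protocol} makes a bounded number of posts. It selects each poster and map $\Phi$ from the public variables, the earlier posts and, where stated, part of $s$. Let $\Pi$ be the list of posts. Its likelihood is a product of positive factors, one for each example. Hence the examples are independent given $s$, the public variables and any initial part of $\Pi$. The posterior of an example is determined by its prior and by its own posts and their maps. All posteriors and informations below are conditional on $s$ and the public variables.

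If example $i$ carries table $j$, let $\xi_{i,j,a}\in\{\pm1\}^{D_j}$ be row $a$ of this table multiplied by $y_i$. Under $\PP_{j-1}$ these rows are independent and uniform. The \emph{leak on $(j,a)$} of a post by $i$ is the mutual information between $\xi_{i,j,a}$ and the post, when $z_i$ is drawn from its current $\PP_{j-1}$-posterior. Posts by examples without table $j$ have leak zero. A leak is known before the post is made, and is at most its power by (I3). Let $\Lambda_{j,a}$ be the total leak. We regard it as the same function of $s$, the public variables and $\Pi$ in every experiment. The chain rule and the product form of the posterior give
\begin{equation}\label{eq:chain}
\E_{j-1}[\Lambda_{j,a}\mid s,\text{public variables}]=\sum_{i\text{ carrying table }j}\mathsf I_{j-1}(\xi_{i,j,a};\Pi).
\end{equation}

\begin{lemma}\label{lem:plant}
Suppose that a protocol depends on $s$ only through $s_{<j}$, and that $\Lambda_{j,a_{j-1}}\le\bar\Lambda$ always. Then the joint laws of $s$, the public variables and $\Pi$ under $\PP_j$ and $\PP_{j-1}$ have total variation distance at most $3\sqrt{2\bar\Lambda/D_j}$.
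\end{lemma}

\begin{proof}
Let $i$ range over the examples carrying table $j$. Let $l_i$ be the slot in the type of $i$, with $l_i=1$ for type $\star$. Planting multiplies the prior of $z_i$ by $1+\xi_{i,j,a_{j-1}}[s_{j,l_i}]$. The likelihood ratio of $\Pi$ is therefore $\prod_i(1+\mu_i)$, where $\mu_i$ is the $\PP_{j-1}$-posterior mean of this entry.

Under $\PP_{j-1}$, the index $s_{j,l_i}$ is uniform and independent of the posterior mean of the row. By (I2) and \eqref{eq:chain},
\[
v:=\E_{j-1}\sum_i\mu_i^2\le2\bar\Lambda/D_j .
\]
For $i\ne i'$, the product $\mu_i\mu_{i'}$ is the posterior mean of a product of two independent uniform signs, so it has expectation zero. Thus $\E_{j-1}(\sum_i\mu_i)^2=v$. Moreover,
\[
\Big(1-\prod_i(1+\mu_i)\Big)_+\le\Big|\sum_i\mu_i\Big|+4\sum_i\mu_i^2 .
\]
This is immediate if some $|\mu_i|>1/2$. Otherwise it follows from $1-x\le-\log x$ and $\log(1+\mu)\ge\mu-\mu^2$. Taking expectations bounds the distance by $\min\{1,\sqrt v+4v\}\le3\sqrt v$.
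\end{proof}

\step{Step 2: Define access times.}
Apply Lemma~\ref{lem:split} to the window $[T]$, and add independent \emph{reserve noise} $Z_t'\sim\cN(0,\bI/2)$ to its outputs. This simulates \eqref{eq:release} exactly. We call the result the \emph{base protocol}. It does not use $s$, and its total power is at most $R^6$. The coins of the method and the reserve noise are included among the public variables.

Put $\tau=R^{-6}$. For $j\in[L+1]$, let $\sigma_j$ be the first round whose posts bring the cumulative leak on $(j,a_{j-1})$ above $\tau$. If there is no such round, put $\sigma_j=T+1$. Let $\mathcal F_t$ be generated by $s$, the public variables and the posts of rounds $1,\dots,t$. Each example makes at most one nonempty post per round, so $\{\sigma_j=t\}\in\mathcal F_{t-1}$. Define $\cG_j=\mathcal F_{\sigma_j-1}$. The protocol stopped before round $\sigma_j$ uses only $s_{<j}$. Lemma~\ref{lem:plant} gives
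\begin{equation}\label{eq:one}
|\PP_j(A)-\PP_{j-1}(A)|\le3\sqrt{2\tau}\le5R^{-3}\qquad\text{for all }A\in\cG_j.
\end{equation}

\step{Step 3: Remove the tables not yet accessed.}

\begin{lemma}\label{lem:key}
For $j\in[L]$, we have $\PP_{j-1}(\sigma_{j+1}\le T)\le R^{-3}$.
\end{lemma}

\begin{proof}
An example carrying table $j+1$ does not carry table $j$, so its prior is the same under $\PP_j$ and $\PP_{j-1}$. Hence $\Lambda_{j+1,a}$ depends on $s$ only through $s_{<j}$, and \eqref{eq:chain} for table $j+1$ also holds under $\PP_{j-1}$. By (I1), the chain rule and (I3), $\sum_a\E_{j-1}\Lambda_{j+1,a}\le R^6$. Under $\PP_{j-1}$, the key $a_j$ is uniform and independent of these leaks. Thus $\E_{j-1}\Lambda_{j+1,a_j}\le2^{-K}R^6=R^{-9}$. Apply Markov's inequality at level $\tau$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
For $j\in[L+1]$ and $A\in\cG_j$, we have $|\PP(A)-\PP_{j-1}(A)|\le13R^{-2}$. Moreover, $\sigma_1\le\dots\le\sigma_L$ with $\PP$-probability at least $1-28/R$.
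\end{lemma}

\begin{proof}
Let $\mathrm{tv}_j$ be the total variation distance between $\PP$ and $\PP_{j-1}$ on $\cG_j$. By \eqref{eq:one}, $\mathrm{tv}_{L+1}\le5R^{-3}$. For $j\le L$ and $A\in\cG_j$, the event $A'=A\cap\{\sigma_j\le\sigma_{j+1}\}$ lies in $\cG_j\cap\cG_{j+1}$. By \eqref{eq:one} and Lemma~\ref{lem:key},
\[
\PP(A)\ge\PP_j(A')-\mathrm{tv}_{j+1}\ge\PP_{j-1}(A')-\mathrm{tv}_{j+1}-5R^{-3}\ge\PP_{j-1}(A)-\mathrm{tv}_{j+1}-6R^{-3}.
\]
Hence $\mathrm{tv}_j\le\mathrm{tv}_{j+1}+6R^{-3}$, and so $\mathrm{tv}_j\le6(L+1)R^{-3}\le13R^{-2}$. The event $\{\sigma_{j+1}<\sigma_j\}$ lies in $\cG_j$ and implies $\sigma_{j+1}\le T$. Its $\PP$-probability is therefore at most $14R^{-2}$. Sum over $j$.
\end{proof}

\step{Step 4: Charge each stage to its window.}
For $j<L$, let $I_j=\{t:\sigma_j\le t<\sigma_{j+1}\}$. Call node $j$ \emph{skipped} on the event
\[
A_j=\{\sigma_{j+1}\le T,\ \Delta(I_j)\le M_j/H\}.
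\]

\begin{lemma}\label{lem:skip}
$\PP(A_j)\le5H^{-2}$.
\end{lemma}

\begin{proof}
Let $J$ be the longest window that starts at $\sigma_j$ and has $\Delta(J)\le M_j/H$. It may be empty, and it is known when round $\sigma_j$ begins. By monotonicity of $\Delta$,
\[
A_j=\{\sigma_{j+1}\le\min(T,\sigma_j+|J|)\}.
\]
We build a second protocol. It copies the base protocol before round $\sigma_j$, runs the rounds of $J$ with two changes, and halts.
\begin{enumerate}[itemsep=1pt]
\item The base posts of examples carrying table $j$ are replaced by empty posts.
\item The reserve noise $Z'_t$ is replaced by the output of a new instance of Lemma~\ref{lem:split}. This instance uses the window $J$ and only the batch members that carry table $j$.
\end{enumerate}
Let $F'_u$ be the part of $F_u$ contributed by these examples. The first change removes $\sum_{u\in J}C_{tu}F'_u$ from $Y_t$ and leaves the noise unchanged. The second restores this term, together with fresh i.i.d.\ $\cN(0,\bI/2)$ noise. In the base protocol the variables $Z'_t$, $t\ge\sigma_j$, are fresh as well, because $\sigma_j$ depends on the reserve noise only through earlier rounds.

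For every fixed secret and sample, the two protocols therefore give the same joint law to the coins of the method, the releases $Y_t$ with $t<\sigma_j+|J|$, all posts before round $\sigma_j$, and the base posts in $J$ of examples without table $j$. Together with $s$ and the types, these variables determine $A_j$. Indeed, they determine $\sigma_j$ and all queries up to round $\sigma_j+|J|$, and the leaks defining $\sigma_{j+1}$ involve only examples without table $j$.

The second protocol uses only $s_{<j}$. Its leak on $(j,a_{j-1})$ is at most $\tau+\Delta(J)^2\le\tau+M_j^2/H^2$. By Lemma~\ref{lem:plant} and $D_j=2H^2M_j^2$,
\[
\PP_j(A_j)\le\PP_{j-1}(A_j)+4H^{-2}.
\]
Lemma~\ref{lem:key} gives $\PP_{j-1}(A_j)\le R^{-3}$. Since $A_j\in\cG_{j+1}$, Lemma~\ref{lem:hybrid} gives $\PP(A_j)\le\PP_j(A_j)+13R^{-2}$.
\end{proof}

By Markov's inequality, the total weight $\sum_{j<L}M_j\mathbf 1_{A_j}$ of skipped nodes exceeds $R/10$ with probability at most $50(H+1)/H^2\le51/H$.

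\step{Step 5: Compare with a cut.}
Suppose that $\sigma_1\le\dots\le\sigma_L\le T$ and that the skipped weight is at most $R/10$. We show that $\Psi\ge R/(8H)$. Let $\cT$ attain \eqref{eq:psi}. At least $0.9R$ leaves are not skipped, and their windows are nonempty and disjoint. At most $|\cT|$ of these windows meet $\cT$. Each of the others lies in a gap.

For each gap $I$ containing such a window, take the first and the last corresponding leaf. Let $n_I$ be the number of leaves from the first to the last, inclusive. Then $\sum_In_I\ge0.9R-|\cT|$. Between these two leaves in post-order, inclusive, there is a node $j(I)$ with $M_{j(I)}\ge n_I/4$. If $n_I=1$, take the leaf itself. Otherwise choose $h$ with $2^{h+1}\le n_I<2^{h+2}$. The first $n_I-1$ leaves contain all leaves of some subtree of height $h$, and we take its root.

We have $I_{j(I)}\subseteq I$, so either $j(I)$ is skipped or $M_{j(I)}<H\Delta(I)$. Different gaps give different nodes. Hence
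\[
0.9R-|\cT|\le\sum_In_I\le4\cdot\frac R{10}+4H\sum_I\Delta(I),
\]
which gives $R/2\le4H\Psi$. This contradicts the hypothesis of part (b). Consequently,
\begin{equation}\label{eq:reach}
\PP(\sigma_L\le T)\le\frac{51}H+\frac{28}R .
\end{equation}

\step{Step 6: Bound the risk.}
On type $\star$, the table $X$ is uniform and $y=X[a_L,1]$. Let $\operatorname{cor}(a)=\E_X[\hat f(\star,X)X[a,1]]$. Then
\[
\err_s(\hat f)\ge\Big(1-\frac1H\Big)\frac{1-\operatorname{cor}(a_L)}2 .
\]
Bessel's inequality gives $\sum_a\operatorname{cor}(a)^2\le1$. Under $\PP_{L-1}$, the key $a_L$ is uniform and independent of $\hat f$, so $\E_{L-1}|\operatorname{cor}(a_L)|\le2^{-K/2}$. The variable $|\operatorname{cor}(a_L)|\mathbf 1\{\sigma_L=T+1\}$ is $\cG_L$-measurable and lies in $[0,1]$. By Lemma~\ref{lem:hybrid} and \eqref{eq:reach},
\[
\E|\operatorname{cor}(a_L)|\le\frac{51}H+\frac{28}R+13R^{-2}+2^{-K/2}\le\frac{52}H .
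\]
Thus $\E\,\err_s(\hat f)\ge1/2-30/H$.\qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\step{Step 1: Compute the gradient.}
Within a slot $(j,l)$, abbreviate $\pi=\pi_{j,l}$, $b^*=s_{j,l}$ and $p=\pi_{b^*}$. Call $\bW$ \emph{aligned} if, in every slot, no weight exceeds the weight of $b^*$ by more than $1/10$. For $b\ne b^*$ we then have $\pi_b\le\min\{e^{0.1}p,1-p\}$. Hence $\pi_b<0.53$ and $\pi_b\le4p(1-p)$.

Near an aligned point, $G_j(a)=0$ for $a\ne a_j$, and $G_j(a_j)=\Gamma_j:=\prod_l\psi(\pi_{j,l,s_{j,l}})$, with $\Gamma_0=1$. Therefore
\[
yf_{\bW}(x)=\sum_{\text{carried }j}\Gamma_{j-1}O_j,\qquad O_j=\sum_b\xi_b\sqrt{\pi_b},\qquad \xi_b=yX_j[a_{j-1},b].
\]
Here $O_j$ uses the slot in the type of $x$, and $O_{L+1}=1$. The block $(j,l)$ of $g=y\nabla f_{\bW}(x)$ is $g'+g''$, where
\[
g'=\mathbf 1\{\text{type }(j\bmod2,l)\}\,\frac{\Gamma_{j-1}}2\big(\xi_b\sqrt{\pi_b}-\pi_bO_j\big)_b,\qquad
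g''=\mathbf 1\{\text{carries }j+1\}\,O_{j+1}\frac{\partial\Gamma_j}{\partial p}\,p\,(\mathbf e_{b^*}-\pi).
\]
At most one of $g',g''$ is nonzero. Given the type, $\xi_{b^*}=1$ and the other $\xi_b$ are independent uniform signs. Thus $\E O_j=\sqrt p$, $\E O_j^2=1$ and $\E[\xi_bO_j]=\sqrt{\pi_b}$. It follows that
\begin{gather}
\E[g'+g'']=\beta(\mathbf e_{b^*}-\pi),\qquad \beta=\tfrac\nu2\Gamma_{j-1}\sqrt p+\beta'',\qquad0\le\beta''\lesssim1,\label{eq:mean}\\
\E(g'_b)^2=\tfrac\nu4\Gamma_{j-1}^2\pi_b(1-\pi_b)\le2\beta(1-p),\qquad \E(g''_b)^2\lesssim1.\label{eq:var}
\end{gather}
Both $g''$ and $\beta''$ vanish when $\nabla\Gamma_j=0$.

By Hoeffding's inequality, $|O_j-\sqrt p|\le H\sqrt{1-p}$ for all carried $j\le L$, except with probability $2Le^{-H^2/2}$. On this event $|\sqrt p-pO_j|\le(1+H)\sqrt{1-p}$, and $|\xi_b\sqrt{\pi_b}-\pi_bO_j|\le(2+H)\sqrt{\pi_b}$ for $b\ne b^*$. So in every block
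\begin{equation}\label{eq:norm}
\|g'\|_2^2\lesssim H^2(1-p),\qquad\|g''\|_2^2\lesssim H^2 .
\end{equation}
Since $|O_j|\le\sqrt{D_j}$, we always have $\|g\|_2\le R^2$ at an aligned point.

\step{Step 2: Follow the accumulated drift.}
Write $\bar g(\bW)=\E[y\nabla f_{\bW}(x)]$.

\begin{lemma}\label{lem:drift}
Let $\bU_0=0$ and $\bU_{t+1}=\bU_t+\eta\bar g(\bV_t)$, where $\|\bV_t-\bU_t\|_\infty\le1/20$ for all $t\ge0$. Then every $\bV_t$ is aligned. If $g_t$ denotes $g$ evaluated at $\bV_t$ on a fresh example, then:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item for every coordinate $i$, $\eta^2\sum_{t<T}\E(g_t)_i^2\lesssim H^{-2}$;
\item $\PP(\|g_t\|_2>H^2)\le2Le^{-H^2/2}$ for every $t$;
\item $\err_s(\operatorname{sign}f_{\bV_T})\le e^{-R}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction and \eqref{eq:mean}, the planted coordinates of $\bU_t$ are nonnegative, the others are nonpositive, and $\bV_t$ is aligned. In a given slot, let
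\[
\rho_t=U_{t,b^*}-\log\sum_{b\ne b^*}e^{U_{t,b}},\qquad\text{so that}\qquad\rho_0=-\log(D_j-1).
\]
Evaluate $p$, $\beta$ and the gates at $\bV_t$. Then $|\log\frac p{1-p}-\rho_t|\le1/10$. One step raises the planted coordinate by $\eta\beta(1-p)$, and lowers each other coordinate by at most this amount. Hence
\begin{equation}\label{eq:rho}
\eta\beta(1-p)\le\rho_{t+1}-\rho_t\le2\eta\beta(1-p).
\end{equation}

Let $o_j$ be the first time at which all slots of stage $j$ have $\rho_t>1/2$. Let $o'_j$ be the first time at which they all have $\rho_t\ge2$. Put $o_0=o_0'=0$ and $t_0=1/(\eta\nu)=30H^6$. Since $0.6<\log2$ and $1.9>\log3$, we have $\Gamma_j=0$ for $t<o_j$ and $\Gamma_j=1$ for $t\ge o'_j$. In both ranges $\nabla\Gamma_j=0$.

For $t\ge o'_{j-1}$, equations \eqref{eq:mean} and \eqref{eq:rho} give, in each slot of stage $j$,
\begin{equation}\label{eq:speed}
\rho_{t+1}-\rho_t\gtrsim t_0^{-1}\min\{e^{\rho_t/2},e^{-\rho_t}\}.
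\end{equation}
Summing the times needed to cross unit intervals shows that all $o'_j$ are finite, and that
\begin{equation}\label{eq:late}
o'_j-o'_{j-1}\lesssim t_0\sqrt{D_j},\qquad o'_j-\max\{o_j,o'_{j-1}\}\lesssim t_0 .
\end{equation}
Conversely, $\beta=\frac\nu2\Gamma_{j-1}\sqrt p$ for $t<o_j$. So stage $j$ does not move before time $o_{j-1}$. While $\rho_t\le\rho_0+1$, we have $p\lesssim1/D_j$, and the increments are $O(1/(t_0\sqrt{D_j}))$. Therefore
\begin{equation}\label{eq:early}
o_j-o_{j-1}\gtrsim t_0\sqrt{D_j}\ge Ht_0 .
\end{equation}
For large $H$, induction with \eqref{eq:late} and \eqref{eq:early} gives $o'_{j-1}\le o_j$ and $o'_j-o_j\lesssim t_0$. For $t\ge o'_j$, \eqref{eq:speed} shows that $e^{\rho_t}$ grows by $\Omega(1/t_0)$ per step. Thus
\begin{equation}\label{eq:decay}
1-p\lesssim\big(1+(t-o'_j)/t_0\big)^{-1}\qquad\text{for }t\ge o'_j .
\end{equation}

(a) By \eqref{eq:rho}, $\rho_{t+1}-\rho_t\lesssim\eta\min\{1,e^{-\rho_t}\}$. So $e^{\rho_t}$ grows by $O(\eta)$ per step, and $\rho_T-\rho_0\lesssim H$. The term $g''$ vanishes outside $o_j\le t<o'_j$. By \eqref{eq:var} and \eqref{eq:rho}, the sum in (a) is at most $2\eta(\rho_T-\rho_0)+O(\eta^2t_0)\lesssim H^{-2}$.

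(b) Let $k\le L$ be the largest index with $o_k\le t$, and work on the event \eqref{eq:norm}. Stages above $k+1$ have zero gradient. Stages $k$ and $k+1$ contribute $O(KH^2)$ to $\|g_t\|_2^2$. For $j<k$, we have $t-o'_j\ge o_k-o_{j+1}\ge(k-j-1)t_0$. In such a stage $g''=0$, and $g'\ne0$ in at most one slot. By \eqref{eq:decay}, it contributes $O(H^2/(k-j))$. In total $\|g_t\|_2^2\lesssim H^2(K+\log L)\lesssim H^3$, which is below $H^4$.

(c) By \eqref{eq:late}, $o'_L\lesssim t_0H^2R\lesssim H^8R$, so $o'_L\le T/2$. At time $T$ every $\Gamma_j$ equals one, and \eqref{eq:decay} gives $1-p\le1/(5R)$ in every slot. On type $\star$ we have $yf_{\bV_T}(x)=1$. On the other types, $yf_{\bV_T}(x)$ is a sum of terms $O_j$. By Hoeffding's inequality, each is nonpositive with probability at most $\exp(-p/(2(1-p)))\le e^{-2R}$. Finally, $Le^{-2R}\le e^{-R}$.
\end{proof}

\step{Step 3: Close the bootstrap.}
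Define $\bU_t$ as in Lemma~\ref{lem:drift}, with $\bV_t=\bW_t$ before the first time $t^*$ at which $\|\bW_t-\bU_t\|_\infty>1/20$. From time $t^*$ on, and after time $T$, put $\bV_t=\bU_t$. The lemma then applies to every sample path. For $t\le\min\{t^*,T\}$, the difference $\bW_t-\bU_t$ is the sum of three terms.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item The noise $\eta C_{\rm clip}B^{-1}\sum_{u\le t}\zeta_u$ has coordinates of standard deviation at most $H^{-2}$.
\item The accumulated bias from clipping has norm at most $\eta TR^2\cdot2Le^{-H^2/2}\le1/60$, by part (b).
\item The accumulated centered clipped gradients, stopped at $t^*$, form a martingale once we condition on the whole noise sequence. Each coordinate has increments at most $2\eta C_{\rm clip}=2H^{-2}$. Its predictable variation is $O(H^{-2})$ by part (a), since clipping does not increase the magnitude of a coordinate.
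\end{itemize}
There are at most $R^3$ coordinates. By the Gaussian tail bound and Lemma~\ref{lem:freedman}, the first and third terms stay below $1/60$ in all coordinates and at all times, except with probability $e^{-\Omega(H^2)}\le1/R$. On this event $t^*>T$, so $\bW_T=\bV_T$. Part (c) completes the proof.\qed

\section{Privacy Calibration and Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\subsection{Lower bounds}

\begin{lemma}\label{lem:floor}
If a method is certified $(\epsilon,\delta)$-DP with $\delta\le1/(8n)$, then every column of $\bC$ has norm at most $\sqrt{2(\epsilon+\log(8n))}$.
\end{lemma}

\begin{proof}
Let column $u$ have norm $\chi>0$. Some index $i$ lies in $\cB_u$ with probability at least $1/(2n)$. Query the indicator of a record $z^*$ in round $u$, and query zero in all other rounds. Compare a dataset in which only $z_i$ equals $z^*$ with a neighbor that does not contain $z^*$. The statistic $\chi^{-1}\sum_tC_{tu}Y_t$ is $\chi\mathbf 1\{i\in\cB_u\}+\cN(0,1)$ in the first case and $\cN(0,1)$ in the second. Applying privacy to the event that it is at least $\chi$ gives $1/(4n)\le e^{\epsilon-\chi^2/2}+\delta$.
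\end{proof}

In the setting of the corollary, all columns thus have norm at most $H$. We may assume $N\le R^2$, so that $\Delta([T])\le HN\le R^3$ by the triangle inequality. By Theorem~\ref{thm:main}(b), risk $0.49$ requires $\Psi\ge R/(8H)$. Each lower bound now follows from an upper bound on $\Psi$. For diagonal $\bC$ we use $\Delta(I)^2\le H^2\sum_{t\in I}B_t^2$.

\emph{Row (i).} A monotone schedule splits into at most $2H+1$ runs, in each of which batch sizes differ by a factor of at most two. Consider a run with $T'$ rounds and cost $N'$. Cutting all its rounds costs $T'$. Cutting only its last round costs at most $1+2HN'/\sqrt{T'}\le3HN'/\sqrt{T'}$. The smaller of the two is at most $(3HN')^{2/3}$. By concavity, $\Psi\le(2H+1)^{1/3}(3HN)^{2/3}$.

\emph{Row (ii).} Let $\alpha=N^{1/(2k+1)}$. On a logarithmic scale, $k$ open intervals of length $2\log\alpha$ cannot cover a closed interval of length $2k\log\alpha$. So there is $M\in[1,N/\alpha]$ such that no batch size lies in $(M/\alpha,M\alpha)$. Cut the rounds with $B_t\ge M\alpha$. There are at most $N/(M\alpha)$ cuts and at most $2N/(M\alpha)$ gaps. The remaining rounds satisfy $\sum B_t^2\le NM/\alpha$. By Cauchy--Schwarz,
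\[
\Psi\le N/\alpha+\sqrt2HN/\alpha\le3HN^{2k/(2k+1)}.
\]

\emph{Row (iii).} Each row of $\bC$ has at most $b$ nonzero entries, so $\Delta([T])^2\le bB^2\sum_{t,u}C_{tu}^2\le bB^2TH^2$. Together with $\Psi\le T$, this gives $\Psi^{3/2}\le H\sqrt b\,N$.

\emph{Rows (iv) and (v).} Row (iv) is the case $k=1$. Let $h_i=\sum_{0\le t<T}\lambda_i^t$. Since $\sum_{0\le t<T}\lambda_i^{2t}\ge h_i/2$, the bound on the first column gives $\omega_i\le2H/\sqrt{h_i}$. On a window of at most $w$ rounds, the $i$-th component of $\bC$ has operator norm at most $\omega_i\min\{w,h_i\}$. For such a window,
\[
\Delta(I)\le2HBw\sum_{i\le k}\min\big\{\sqrt{w/h_i},\sqrt{h_i/w}\big\}.
\]
Let $\alpha=N^{1/(4k+1)}$. If $B\ge\alpha$, then $\Psi\le T\le N/\alpha$. Otherwise, the covering argument of row (ii) gives a real $w\in[\alpha/B,T]$ outside all intervals $(h_i/\alpha^2,h_i\alpha^2)$. Cut every $\lceil w\rceil$-th round. There are at most $T/w\le N/\alpha$ cuts and at most $2T/w$ gaps, each of sensitivity at most $2HkBw/\alpha$. In both cases $\Psi\le5HkN^{4k/(4k+1)}$.

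\emph{Row (vi).} Cutting every round gives $\Psi\le T\le N$.

\subsection{Upper bounds}

Put $\chi=\epsilon/(2\sqrt{2\log(1.25/\delta)})=\widetilde\Omega(1)$. A Gaussian mechanism with unit noise and $\ell_2$-sensitivity at most $2\chi$ is $(\epsilon,\delta)$-DP \cite[Theorem~A.1]{dr}. For lower triangular Gaussian matrix mechanisms, the guarantee also holds for adaptively chosen inputs \cite[Theorem~2.1]{denisov}. Hence \eqref{eq:sgd} with $\zeta=\bC^{-1}Z$ is certified when $\bC$ is scaled to have largest column norm $\chi$. By Theorem~\ref{thm:sgd}, it remains to bound the standard deviation of the prefix sums for $T=H^9R$. We take $B$ to be the ceiling of this bound.

\emph{Rows (i), (iii) and (vi).} Let $\bC$ be proportional to a block diagonal matrix with blocks of size $b$, where the last block may be shorter. Each block is the square root of the lower triangular all-ones matrix \cite{fhu}. Its Toeplitz coefficients are $\binom{2t}t4^{-t}$, and their squares sum to at most $2+\log b$. Prefix sums then have standard deviation at most $\chi^{-1}(2+\log b)\sqrt{\lceil T/b\rceil}$. The cost $BT$ gives row (iii). Taking $b=1$ gives row (i), and taking $b=T$ gives row (vi).

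\emph{Rows (iv) and (v).} Let $h_i=T^{(2i-1)/(2k)}$, and let $C_{tu}$ be proportional to $c_{t-u}$, where
\[
c_t=\sum_{i\le k}h_i^{-1/2}(1-1/h_i)^t .
\]
This sequence is positive, decreasing and log-convex, with $\|c\|_2\le k$. With $r_t$ from Lemma~\ref{lem:kaluza}, the unscaled prefix sums have Toeplitz coefficients $q_t=1/c_0-\sum_{u\le t}r_u$, which are nonincreasing. They are nonnegative, because $c_t/c_0=\sum_{u=1}^tr_uc_{t-u}\ge c_t\sum_{u=1}^tr_u$ for $t\ge1$. Hence
\[
1=\sum_{u<w}q_uc_{w-1-u}\ge q_{w-1}\sum_{t<w}c_t .
\]
Every $w\in[T]$ is within a factor $T^{1/(2k)}$ of some $h_i$. For this $i$,
\[
\sum_{t<w}c_t\ge\sqrt{h_i}\,(1-e^{-w/h_i})\ge\frac{\min\{w,h_i\}}{2\sqrt{h_i}}\ge\frac{\sqrt w}{2T^{1/(4k)}} .
\]
Thus $\sum_{t<T}q_t^2\le4T^{1/(2k)}(1+\log T)$. So $B=\widetilde O(T^{1/(4k)})$ suffices.

\emph{Row (ii).} Use tree aggregation \cite{dnpr,css} with $k$ levels and arity $m=\lceil T^{1/k}\rceil$. For each $0\le i<k$, after every $m^i$ steps of \eqref{eq:sgd}, release the sum of the normalized clipped gradients from the last $m^i$ steps. Add independent noise of standard deviation $\sqrt k/\chi$ to each release. Each gradient is the one computed at its original iterate, which Definition~\ref{def:method} permits.

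This is a diagonal schedule with batch sizes $B,Bm,\dots,Bm^{k-1}$ and cost at most $kBT$. An example enters at most $k$ releases, so adaptive composition of Gaussian mechanisms gives the same privacy guarantee as above. Every gradient prefix sum is estimated by a sum of at most $km$ releases. Defining the iterates from these estimates gives \eqref{eq:sgd}, with prefix-sum standard deviation at most $k\sqrt m/\chi$. So $B=\widetilde O(T^{1/(2k)})$ suffices.\qed

\end{document}
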